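\documentclass[onecolumn,journal,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{example}{\bf Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ST}{\mathrm{ST}}

\begin{document}
\title{Multi-Agent Patrolling on Arbitrary Topologies: A Sharp Optimality Gap Governed by Induced Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $M$ agents that patrol $n$ sites for $T$ time slots, where every site is a Markov decision process with its own dynamics and costs. Fu, Wang and Chen proved asymptotic optimality of a policy for this problem when the region consists of a fixed number of areas, each split into many identical sub-areas. We remove this structure altogether. On any topology and with arbitrary sites, we give a polynomial-time policy whose expected cost exceeds the Whittle relaxation bound by $O\bigl(T^2\sqrt{M\min\{\mu T,M\}}\bigr)$. Here $\mu$ is the size of a largest induced matching between origins and destinations of one-step movements, and the constant is absolute. The order is best possible in all three parameters when one-way movements are allowed. It follows that, for a fixed horizon, the relaxation is asymptotically exact for all instances on a family of topologies if and only if $\mu=o(n)$. On a planar grid with movement radius $r$, the worst-case gap per site has order exactly $1/r$. Finally, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time policy improves the order $\sqrt{\mu M}$ in general, even against the true optimum.
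\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{F}{leets} of mobile sensors are used to watch over locations whose condition changes at random and responds to past visits. A controller has to decide which locations deserve a visit, and it must also have agents close enough to make those visits. The first task resembles a restless multi-armed bandit (RMAB) problem~\cite{whittle,ww}. The second adds one constraint for every location.

In~\cite{fwc}, Fu, Wang and Chen formulated this patrol problem and applied Whittle's relaxation, which imposes the movement constraints only in expectation. They fixed $I$ areas and replaced each by $h$ sub-areas with identical dynamics, costs and neighbours. Under a no-tie condition on their indices, their main theorem states that for every $\delta>0$ there are $s,H>0$ with
\begin{equation}\label{eq:old}
(\Gamma^{\phi}-\Gamma^*)/h\le e^{-sh}+\delta\qquad\text{for all }h>H.
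\end{equation}
Here $\Gamma^\phi$ is the expected total cost of their policy and $\Gamma^*$ is the relaxed minimum. Since $s$ and $H$ depend on $\delta$, inequality~\eqref{eq:old} is equivalent to $\Gamma^\phi-\Gamma^*=o(h)$. The exponential rate in its proof concerns the probability of a deviation of fixed size. Such estimates were later extended to a broad class of policies in~\cite{fmn}, again for finitely many groups of identical processes.

Explicit rates are known for $N$ processes that share a fixed number of resources. In~\cite{bs,bz}, a total gap of $O(\sqrt N)$ was obtained for heterogeneous processes. In~\cite{bz,ggy1,ggy2}, much smaller gaps were derived from non-degeneracy conditions. In~\cite{ywy}, a polylogarithmic total gap to the true optimum was proved for identical arms whose relaxation has a unique solution. Average-reward counterparts appear in~\cite{zhw,ng,hzxcw}. All of these results rely on averaging over many processes within each constraint. On an undivided map, however, there are as many constraints as sites, and each governs at most one agent. To our knowledge, no asymptotic optimality theorem covers that case.

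Our contributions are as follows. We show that the accuracy of the relaxation is governed by one parameter of the topology, its induced matching number $\mu$.
\begin{itemize}
\item For every instance, a polynomial-time policy has gap $O\bigl(T^2\sqrt{M\min\{\mu T,M\}}\bigr)$ and an explicit exponential tail bound (Theorem~\ref{thm:main}). We need no identical sites, indexability or non-degeneracy, and the gap does not depend on the number of sites or states.
\item This order cannot be improved, and $\mu=o(n)$ is necessary and sufficient for the relaxation to be asymptotically exact (Theorem~\ref{thm:lower} and Corollary~\ref{cor:iff}).
\item For a fixed horizon, the worst-case gap per site on a planar grid with movement radius $r$ is $\Theta(1/r)$ (Theorem~\ref{thm:plane}).
\item A gap of $c\sqrt{\mu M}$ to the true optimum, for a small absolute constant $c$, is computationally out of reach. This holds already in the scaled model of~\cite{fwc} when $I$ is part of the input (Theorem~\ref{thm:hard}).
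\end{itemize}
We treat the patrol problem, which contains the finite-horizon RMAB. We do not treat the arbitrarily weighted equality constraints also discussed in~\cite{fwc}, for which a feasible policy is assumed there. Nor do we improve the faster rates above in their special settings.

Three ideas are borrowed. Coupling each process to an unconstrained simulated copy comes from the follow-the-virtual-advice policy of~\cite{ftva}. Planning against one sampled future is the random playout of~\cite{rss}. That induced matchings give the Vapnik--Chervonenkis (VC) dimension of unions of neighbourhoods was observed in~\cite{rt}. Our main step is to show that the dual solutions of a multi-period flow problem test the random demand only on a family of sets of VC dimension $O(\mu T)$.

Section~\ref{sec:model} describes the model. Section~\ref{sec:relax} introduces the relaxation and the flow problem, and Section~\ref{sec:policy} builds the policy from them. Section~\ref{sec:opt} states the main results and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

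\section{Model}\label{sec:model}

We write $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. Sets are identified with their indicator vectors, $\triangle$ is symmetric difference, and $x(U)=\sum_{v\in U}x(v)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Patrol Problem}

Let $V$ be a set of $n$ \emph{sites}. In one slot, an agent at $u$ can move to any site of a given set $\B_u\subseteq V$, where $u\in\B_u$. We call $(\B_u)_{u\in V}$ the \emph{topology} and put $\B_v^{-1}=\{u:v\in\B_u\}$. The topology is \emph{symmetric} if $\B_v^{-1}=\B_v$ for all $v$. Symmetry is assumed in~\cite{fwc} but not here.

A site holds at most one agent. Let $A_0$ be the set of initially occupied sites and $A_t$ the set occupied in slot $t\in[T]$. A \emph{move} from $A_{t-1}$ to $A_t$ is a bijection that sends each $u\in A_{t-1}$ into $\B_u$.

Site $v$ has a state $S_v(t)$ in a finite set. The state records, among other things, whether $v\in A_{t-1}$. In slot $t$ the controller observes all states and chooses a move. With $e_v(t)=\mathbf 1\{v\in A_t\}$, site $v$ incurs the cost $c_v(S_v(t),e_v(t),t)\in[0,1]$. The sites then make independent transitions according to kernels $P_{v,t}(S_v(t),e_v(t),\cdot)$. Initial states are independent with laws $\pi_v^0$, which may be point masses. We put
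\[
x_0(v)=\PP\{v\in A_0\},\qquad M=x_0(V).
\]

A policy $\phi$ may be randomized and may use the history. Its realized total cost is $\mathcal C^\phi$, and we set $\Gamma^\phi=\E\,\mathcal C^\phi$ and $\Gamma^{\opt}=\min_\phi\Gamma^\phi$. The model in~\cite{fwc} has several agent types, but their states, constraints and costs are separate. We therefore treat one type; the bounds add over types.

\subsection{Induced Matchings}

The \emph{induced matching number} $\mu$ is the largest $k$ for which there are sites $u_1,\dots,u_k$ and $v_1,\dots,v_k$ satisfying
\begin{equation}\label{eq:mu}
v_j\in\B_{u_i}\iff i=j.
\end{equation}
The two lists may overlap. Clearly $1\le\mu\le n$.

\begin{example}\label{ex:mu}
(i) If $\B_u=V$ for all $u$, the problem is an RMAB and $\mu=1$.

(ii) A \emph{subdivided region} is a topology whose sites are partitioned into $I$ areas, so that whether $v\in\B_u$ depends only on the areas of $u$ and $v$. Then $\mu\le I$. The scaled model of~\cite{fwc} is the case of a symmetric topology with $h$ identical sites in each area.

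(iii) Suppose the topology is symmetric, $|\B_u|=d$ for all $u$, and all eigenvalues of its adjacency matrix except the top one are at most $\lambda$ in absolute value. The expander mixing lemma, applied to the two lists in~\eqref{eq:mu}, gives $\mu\ge d\mu^2/n-\lambda\mu$. Hence $\mu\le n(\lambda+1)/d$.
\end{example}

\section{Relaxation and Tracking}\label{sec:relax}

\subsection{The Relaxed Problem}

We write the relaxation of~\cite{fwc} in terms of state-action probabilities $y\ge0$ and movement probabilities $f\ge0$. With $x_t(v)=\sum_s y_{v,t}(s,1)$ for $t\in[T]$, it reads
\begin{equation}\label{eq:lp}
\begin{aligned}
\Gamma^*=\min\quad&\sum_{v,t,s,e}c_v(s,e,t)\,y_{v,t}(s,e)\\
\text{s.t.}\quad&\sum_e y_{v,1}(s,e)=\pi^0_v(s),\\
&\sum_e y_{v,t+1}(s',e)=\sum_{s,e}y_{v,t}(s,e)P_{v,t}(s,e,s')\qquad(t<T),\\
&\sum_{v\in\B_u}f_t(u,v)=x_{t-1}(u),\qquad\sum_{u\in\B_v^{-1}}f_t(u,v)=x_t(v).
\end{aligned}
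\end{equation}
Every policy induces a feasible point, so $\Gamma^*\le\Gamma^{\opt}$. In a subdivided region, it makes no difference if the movement constraints are imposed per area, as in~\cite{fwc}, because a flow between two areas can be split proportionally among their sites. We fix an optimal solution of~\eqref{eq:lp}. It satisfies $x_t\in[0,1]^V$ and $x_t(V)=M$ for all $t$.

\subsection{The Tracking Network}

Under the relaxed solution the sites request visits independently of one another. The following flow problem measures how many requests a fleet can serve.

Fix $t\in[T]$ and vectors $z,b_t,\dots,b_T\in[0,1]^V$. The network has \emph{entry nodes} $v^-_\tau$ for $t\le\tau\le T$ and \emph{exit nodes} $v^+_\tau$ for $t-1\le\tau\le T$. For $t\le\tau\le T$, it has
\begin{itemize}
\item an arc $u^+_{\tau-1}\to v^-_\tau$ with unlimited capacity and no reward whenever $v\in\B_u$;
\item two parallel arcs $v^-_\tau\to v^+_\tau$, one with capacity $b_\tau(v)$ and reward $1$ per unit, the other with capacity $1-b_\tau(v)$ and no reward.
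\end{itemize}
Outflow minus inflow is at most $z(u)$ at $u^+_{t-1}$ and at most $0$ at all other nodes. Thus flow may be abandoned anywhere. Let $\Psi_t(z;b_t,\dots,b_T)$ be the maximum reward, and set $\Psi_{T+1}=0$. Sending $f_\tau$ along the arcs between sites and $x_\tau$ along the reward arcs shows that
\begin{equation}\label{eq:fluid}
\Psi_1(x_0;x_1,\dots,x_T)=TM.
\end{equation}

\subsection{Duality and Sensitivity}

Let $\mathscr F^+$ be the family of all unions of sets $\B_u$, and $\mathscr F^-$ the family of all unions of sets $\B_v^{-1}$. Both contain $\emptyset$ and $V$. Define
\begin{align*}
\mathscr P&=\bigl\{p:V\to\{0,\dots,T\}\ \big|\ \{p\le k\}\in\mathscr F^+\text{ for all }k\bigr\},\\
\mathscr Q&=\bigl\{q:V\to\{0,\dots,T\}\ \big|\ \{q\ge k\}\in\mathscr F^-\text{ for all }k\bigr\},\\
\W&=\bigl\{\{v:q(v)\ge p(v)\}\ \big|\ p\in\mathscr P,\ q\in\mathscr Q\bigr\},
\end{align*}
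and the seminorm $\|x\|_\W=\max_{W\in\W}|x(W)|$. Constant functions belong to $\mathscr P$, so $\W$ contains $\{q\ge k\}$ for all $q\in\mathscr Q$ and $0\le k\le T$. In particular, $V\in\W$.

\begin{proposition}\label{prop:sens}
For all arguments in $[0,1]^V$,
\[
\bigl|\Psi_t(z;b_t,\dots,b_T)-\Psi_t(z';b'_t,\dots,b'_T)\bigr|\le T\|z-z'\|_\W+\sum_{\tau=t}^T\|b_\tau-b'_\tau\|_\W.
\]
\end{proposition}
Appendix~\ref{app:sens} contains the proof.

A \emph{sample} of $x\in[0,1]^V$ is a random set that contains each $v$ independently with probability $x(v)$. Define
\[
\Delta=\sup\bigl\{\E\|R-x\|_\W\ :\ x\in[0,1]^V,\ x(V)=M,\ R\text{ a sample of }x\bigr\}.
\]
A sample can be at $\ell_1$ distance of order $M$ from its mean. The next result shows that it is much closer in the seminorm that matters.

\begin{proposition}\label{prop:vc}
The VC dimension of $\W$ is at most $30\mu T$, and
\[
\Delta\le C\sqrt{M\min\{\mu T,M\}}.
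\]
In a subdivided region with $I$ areas, $\Delta\le\sqrt{IM}$.
\end{proposition}
Appendix~\ref{app:vc} contains the proof.

\section{Scheduling Policy and Its Complexity}\label{sec:policy}

\subsection{Scenario-Tracking Policy}

A flow may abandon agents, whereas a move must place all of them. The following standard alternating-path argument resolves this. It plays the part of the movement adaption in~\cite{fwc}.

\begin{lemma}\label{lem:complete}
Let $A,D\subseteq V$, and let $o:D\to A$ be injective with $v\in\B_{o(v)}$ for all $v\in D$. Then a move from $A$ to a superset of $D$ can be found in linear time.
\end{lemma}
\begin{IEEEproof}
For each $v\in D\setminus A$, follow the chain $v,o(v),o(o(v)),\dots$ until it leaves $D$. Since $o$ is injective and no chain starts in its range, the chains do not repeat sites and are pairwise disjoint. Each ends in $A\setminus D$. Move every agent on a chain one step toward its start, and let all other agents stay. This fills $D\setminus A$ and vacates only sites outside $D$.
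\end{IEEEproof}

The \emph{scenario-tracking} (ST) policy keeps a simulated \emph{shadow} state $\hat S_v(t)$ for every site, with $\hat S_v(1)=S_v(1)$. Before the first slot it solves~\eqref{eq:lp} and draws independent samples $\tilde R_1,\dots,\tilde R_T$ of $x_1,\dots,x_T$, called the \emph{scenario}. In slot $t$ it does the following.
\begin{enumerate}
\item Independently for each $v$, draw $\hat e_v(t)\in\{0,1\}$ with probabilities proportional to $y_{v,t}(\hat S_v(t),\cdot)$, using $0$ if both vanish. The set of \emph{requests} is $R_t=\{v:\hat e_v(t)=1\}$.
\item Find an integral optimal flow for $\Psi_t(A_{t-1};R_t,\tilde R_{t+1},\dots,\tilde R_T)$. Let $D_t$ be the set of sites $v$ for which a unit passes from $v_t^-$ to $v_t^+$. For $v\in D_t$, let $o(v)\in A_{t-1}$ be a site that sends a unit to $v_t^-$.
\item Use Lemma~\ref{lem:complete} to move to a set $A_t\supseteq D_t$.
\item If $(\hat S_v(t),\hat e_v(t))=(S_v(t),e_v(t))$, put $\hat S_v(t+1)=S_v(t+1)$. Otherwise draw $\hat S_v(t+1)$ afresh from $P_{v,t}(\hat S_v(t),\hat e_v(t),\cdot)$.
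\end{enumerate}
An integral optimum exists in Step~2 because the capacities and supplies are integers. The map $o$ is injective because each site supplies at most one unit. Hence ST is always feasible.

\subsection{Computational Complexity}

The linear program~\eqref{eq:lp} has polynomial size and is solved once, offline. Each slot then requires one minimum-cost flow computation on a network with $O(T\sum_u|\B_u|)$ arcs and at most $|A_0|$ units of flow. The policy does not need to know $\mu$ or $\W$.

\section{Asymptotic Optimality}\label{sec:opt}

\subsection{Asymptotic Regime}

We allow any sequence of instances, with no relation between their topologies, state spaces, kernels or costs. The role of the scaling parameter $h$ is taken by $n/\mu$ when costs are measured per site, and by $M/\mu$ when they are measured per agent. In the scaled model of~\cite{fwc}, $n/\mu\ge h$.

\subsection{Performance Guarantee}

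\begin{theorem}[Arbitrary Topologies]\label{thm:main}
For every instance,
\begin{equation}\label{eq:main}
0\le\Gamma^{\ST}-\Gamma^{\opt}\le\Gamma^{\ST}-\Gamma^*\le10T^2\Delta\le C\,T^2\sqrt{M\min\{\mu T,M\}}.
\end{equation}
Moreover, for every $a>0$,
\begin{equation}\label{eq:tail}
\PP\bigl\{\mathcal C^{\ST}>\Gamma^*+10T^2\Delta+11T^2a\bigr\}\le(2T+2)\,e^{-2a^2/n}.
\end{equation}
\end{theorem}
Appendix~\ref{app:main} contains the proof. The gap per agent and per slot is $O(\sqrt{\mu T^3/M})$, so the horizon may also grow. Inserting the last bound of Proposition~\ref{prop:vc} gives a direct comparison with~\eqref{eq:old}.

\begin{corollary}\label{cor:sub}
In a subdivided region with $I$ areas, $\Gamma^{\ST}-\Gamma^*\le10T^2\sqrt{IM}$. If each area has $h$ sites, identical or not, and $M=M^0h$, then
\[
(\Gamma^{\ST}-\Gamma^*)/h\le10T^2\sqrt{IM^0/h}.
\]
In that case, for all $\delta\ge20T^2\sqrt{IM^0/h}$,
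\[
\PP\bigl\{(\mathcal C^{\ST}-\Gamma^*)/h>\delta\bigr\}\le(2T+2)\exp\Bigl(-\frac{\delta^2h}{242\,I\,T^4}\Bigr).
\]
\end{corollary}
The last inequality is~\eqref{eq:tail} with $a=\delta h/(22T^2)$.

\subsection{Sharpness}

\begin{theorem}[Lower Bounds]\label{thm:lower}
(a) On every topology and for every $T$, there is an instance with $\Gamma^{\opt}-\Gamma^*\ge T\mu/4$.

(b) For all integers $T\ge8$ and $\bar\mu,\bar M\ge1$, there is an instance with $\mu\le\bar\mu$, $M\le\bar M$, a deterministic set $A_0$, and
\[
\Gamma^{\opt}-\Gamma^*\ge c\,T^2\sqrt{\bar M\min\{\bar\mu T,\bar M\}}.
\]
With $\bar\mu T$ replaced by $\bar\mu$, the same holds for a symmetric subdivided region with at most $\bar\mu$ areas.
\end{theorem}
Appendix~\ref{app:lower} contains the proof. Part~(a) uses random initial positions, as the experiments in~\cite{fwc} do. Part~(b) shows that~\eqref{eq:main} and the first bound of Corollary~\ref{cor:sub} have the right order. Since $M\le n$, Theorems~\ref{thm:main} and~\ref{thm:lower}(a) place the largest gap per site on a given topology between $T\mu/(4n)$ and $CT^{5/2}\sqrt{\mu/n}$. This proves the following criterion.

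\begin{corollary}[Exact Criterion]\label{cor:iff}
Fix $T$ and a sequence of topologies. The supremum of $(\Gamma^{\opt}-\Gamma^*)/n$ over all instances on the topology tends to zero if and only if $\mu/n\to0$. When it does, $(\Gamma^{\ST}-\Gamma^{\opt})/n\to0$ uniformly over these instances.
\end{corollary}

The lower bounds use the function $\omega(\ell)=\E(\mathrm{Bin}(2\ell,1/2)-\ell)_+$. The classical formula for the mean deviation of a binomial variable gives
\begin{equation}\label{eq:omega}
\omega(\ell)=\frac{\ell}{2}\binom{2\ell}{\ell}4^{-\ell}\ge\frac{\sqrt\ell}{4}.
\end{equation}

\begin{example}
The term $\delta$ cannot be removed from~\eqref{eq:old}, even without ties. Take $T=1$ and two adjacent areas of $h$ sites, one initially full and the other empty. Each site shows an alarm with probability $1/2$. Visiting an alarm and skipping a quiet site are free. The opposite decisions have pairwise distinct costs in $[1/2,1]$, depending on the area and the state. The differences $c_v(s,1,1)-c_v(s,0,1)$, which the no-tie condition of~\cite{fwc} compares, are then distinct across areas and states. We have $\Gamma^*=0$, but $\Gamma^{\opt}/h\ge\omega(h)/(2h)\ge1/(8\sqrt h)$.
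\end{example}

\subsection{Planar Regions}

A natural way to refine a map is to make the grid finer while the physical speed of the agents stays fixed. The neighbourhoods are then overlapping discs, and the region is not subdivided into a bounded number of areas.

\begin{theorem}[Planar Rate]\label{thm:plane}
Let $V\subseteq[L]^2$, $1\le r\le L$, and $\B_u=\{v\in V:\|v-u\|_2\le r\}$. Every instance satisfies $\Gamma^{\ST}-\Gamma^*\le CT^3L^2/r$. If $V=[L]^2$, some instance satisfies $\Gamma^{\opt}-\Gamma^*\ge cTL^2/r$.
\end{theorem}
Appendix~\ref{app:plane} contains the proof. On the full grid a neighbourhood has $h=\Theta(r^2)$ sites. The rate per site is therefore $h^{-1/2}$, the same as in a subdivided region.

\subsection{Comparison with the True Optimum}

Theorem~\ref{thm:lower} limits what can be certified by the relaxation. The next result limits what efficient policies can achieve against $\Gamma^{\opt}$ itself.

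\begin{theorem}[Computational Limit]\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Let $h(\cdot)$ be any non-zero polynomial with non-negative integer coefficients, possibly a constant. Consider symmetric subdivided regions with $I$ areas of $h(I)$ identical four-state sites, where $T=3$ and each area is initially full or empty. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized policy $\phi$ that runs in time polynomial in the size of the instance satisfies
\[
\Gamma^\phi-\Gamma^{\opt}\le c\sqrt{IM}
\]
on all such instances.
\end{theorem}
Appendix~\ref{app:hard} contains the proof. As $\mu\le I$, the guarantee $c\sqrt{\mu M}$ is excluded too. Taking $h=I^k$ with $k$ large also excludes, for every fixed $\eta>0$, a polynomial-time guarantee of the form $(\Gamma^\phi-\Gamma^{\opt})/h\le\mathrm{poly}(I)\,h^{-1/2-\eta}$.

\section{Conclusions}\label{sec:concl}

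We have shown that asymptotic optimality in multi-agent patrolling does not require identical sub-areas. Whittle's relaxation is asymptotically exact for all instances precisely on the topologies whose induced matchings have sublinear size. One flow computation per slot attains the worst-case order of its gap.

The worst-case power of $T$ is $5/2$ for general topologies in the range $\mu T\le M$, and $2$ for subdivided regions with a given number of areas. For general symmetric topologies our bounds leave it between these two values. It also remains open whether mixing assumptions on the sites give a gap per slot that is independent of the horizon.

\appendices

\section{Proof of Proposition~\ref{prop:sens}}\label{app:sens}

Attach a multiplier $p_\tau(v)\ge0$ to the node $v^-_\tau$ and a multiplier $q_\tau(v)\ge0$ to the node $v^+_\tau$. After the capacity multipliers are eliminated, the dual of the flow problem minimizes
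\begin{equation}\label{eq:dual}
\sum_u z(u)q_{t-1}(u)+\sum_{\tau=t}^T\sum_v\Bigl[b_\tau(v)\bigl(1+q_\tau(v)-p_\tau(v)\bigr)_++\bigl(1-b_\tau(v)\bigr)\bigl(q_\tau(v)-p_\tau(v)\bigr)_+\Bigr]
\end{equation}
subject to
\begin{equation}\label{eq:dualfeas}
p_\tau(v)\le q_{\tau-1}(u)\qquad\text{whenever }v\in\B_u.
\end{equation}
The feasible set does not depend on $(z,b)$. The primal constraint matrix is a node-arc incidence matrix with unit rows appended, so it is totally unimodular. The rewards are integers, so the dual has an integral optimum for every $(z,b)$~\cite[Ch.~19]{schrijver}.

Fix such an optimum. The objective is nondecreasing in $q$ and nonincreasing in $p$. We modify the solution in three steps, each of which preserves feasibility, integrality and optimality.

First, truncate $q_\tau$ at $T-\tau$ and $p_\tau$ at $T-\tau+1$. The two sides of~\eqref{eq:dualfeas} are truncated at the same level. If $p_\tau(v)$ is lowered, its bracket in~\eqref{eq:dual} becomes zero. Every other term can only decrease. Now $q_T=0$.

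Second, for all $\tau\ge t$, lower $q_{\tau-1}(u)$ to $\max_{v\in\B_u}p_\tau(v)$. Then $\{q_{\tau-1}\ge k\}$ is the union of the sets $\B_v^{-1}$ with $p_\tau(v)\ge k$. Hence all the functions $q_\tau$ lie in $\mathscr Q$.

Third, keeping $q$ fixed, raise $p_\tau(v)$ to $\min_{u\in\B_v^{-1}}q_{\tau-1}(u)$. Then $\{p_\tau\le k\}$ is the union of the sets $\B_u$ with $q_{\tau-1}(u)\le k$. Hence all the functions $p_\tau$ lie in $\mathscr P$.

For an integer $d$, we have $(1+d)_+-d_+=\mathbf 1\{d\ge0\}$. Thus~\eqref{eq:dual} equals
\[
\sum_{k=1}^T z\bigl(\{q_{t-1}\ge k\}\bigr)+\sum_{\tau=t}^T b_\tau\bigl(\{q_\tau\ge p_\tau\}\bigr)+\sum_{\tau=t}^T\sum_v\bigl(q_\tau(v)-p_\tau(v)\bigr)_+.
\]
All the sets displayed belong to $\W$, and the last sum does not involve $(z,b)$. The expression equals $\Psi_t(z;b)$. When $(z',b')$ is substituted for $(z,b)$, it is at least $\Psi_t(z';b')$ by weak duality. Subtracting gives the required bound on $\Psi_t(z';b')-\Psi_t(z;b)$, and exchanging the arguments completes the proof.\hfill$\blacksquare$

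\section{Proof of Proposition~\ref{prop:vc}}\label{app:vc}

We use two standard facts about a family of subsets of a $K$-element set whose VC dimension is at most $d$, where $d\ge1$~\cite[Sec.~8.3]{vershynin}. By the Sauer--Shelah lemma, the family has at most $\sum_{k\le d}\binom Kk$ members. By Dudley's entropy bound, for independent uniform signs $\sigma_v$,
\begin{equation}\label{eq:dudley}
\E\max_W\Bigl|\sum_{v\in W}\sigma_v\Bigr|\le C\sqrt{dK}.
\end{equation}

\emph{Unions of neighbourhoods.} As in~\cite{rt}, the families $\mathscr F^\pm$ have VC dimension at most $\mu$. Indeed, suppose $\mathscr F^+$ shatters $Y$. Each singleton of $Y$ is the trace of a union of neighbourhoods, and hence the trace of a single neighbourhood. This gives~\eqref{eq:mu} with $k=|Y|$. The argument for $\mathscr F^-$ is the same. So for every $\lambda\in(0,1]$, the number of traces of either family on $K'$ sites is at most
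\begin{equation}\label{eq:sauer}
\sum_{k\le\mu}\binom{K'}{k}\le\lambda^{-\mu}(1+\lambda)^{K'}\le\lambda^{-\mu}e^{\lambda K'}.
\end{equation}

\emph{Counting potentials.} Let $|Y|=K$, and choose the integer $\rho$ with $T<2^\rho\le2T$. We count the restrictions of functions $p\in\mathscr P$ to $Y$ by revealing their $\rho$ binary digits, starting with the most significant.

The first $i$ digits partition $Y$ into $2^i$ classes, some possibly empty. On each class, the next digit is determined by the trace of one set $\{p\le k\}\in\mathscr F^+$. Apply~\eqref{eq:sauer} to each class with $\lambda_i=2^{i-\rho-4}$. There are at most $\lambda_i^{-\mu2^i}e^{\lambda_iK}$ choices for the next digit on all of $Y$. Now
\[
\sum_{i=0}^{\rho-1}\lambda_i\le\frac1{16},\qquad
\sum_{i=0}^{\rho-1}2^i\log_2\frac1{\lambda_i}=2^\rho\sum_{m=1}^{\rho}\frac{m+4}{2^m}\le12T.
\]
So $\mathscr P$ has at most $e^{K/16}2^{12\mu T}$ restrictions to $Y$. The same count applies to $\mathscr Q$. If $\W$ shatters $Y$, then
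\[
2^K\le e^{K/8}2^{24\mu T}\le2^{K/5+24\mu T},
\]
which gives $K\le30\mu T$.

\emph{Symmetrization.} Let $R,R'$ be independent samples of $x$, and let $Y=R\triangle R'$. Given $Y$, the entries of $R-R'$ on $Y$ are independent uniform signs. By Jensen's inequality,
\begin{equation}\label{eq:symm}
\E\|R-x\|_\W\le\E\|R-R'\|_\W=\E\max_{W\in\W}\Bigl|\sum_{v\in W\cap Y}\sigma_v\Bigr|.
\end{equation}
Since $\E|Y|\le2M$, inequality~\eqref{eq:dudley} bounds this by $C\sqrt{\mu TM}$. Also $\|R-x\|_\W\le|R|+M$, so $\Delta\le2M$. These two estimates give the general bound.

\emph{Subdivided regions.} Let the areas be $V_1,\dots,V_I$. Every member of $\mathscr F^\pm$, and hence of $\W$, is a union of areas. The variance of $|R\cap V_i|$ is at most $x(V_i)$, so
\[
\E\|R-x\|_\W\le\sum_{i=1}^I\E\bigl||R\cap V_i|-x(V_i)\bigr|\le\sum_{i=1}^I\sqrt{x(V_i)}\le\sqrt{IM}.
\]
This completes the proof.\hfill$\blacksquare$

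\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{The shadows.} Condition on everything generated up to and including the move in slot $t$. Whether they are copied or drawn afresh, the next shadow states are independent with laws $P_{v,t}(\hat S_v(t),\hat e_v(t),\cdot)$. Each shadow action is drawn independently, with a law that depends only on the shadow state of its site. The initial states are independent. It follows that the shadow trajectories are independent across sites.

By induction on $t$ and the constraints of~\eqref{eq:lp}, the pair $(\hat S_v(t),\hat e_v(t))$ has law $y_{v,t}$. Hence $R_t$ is a sample of $x_t$. The total shadow cost $\hat{\mathcal C}$ has mean $\Gamma^*$ and is a sum of $n$ independent variables with values in $[0,T]$.

A site that lies in none of the sets $A_t\triangle R_t$ has the same trajectory as its shadow. Any other site costs at most $T$ more than its shadow. Therefore
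\begin{equation}\label{eq:couple}
\mathcal C^{\ST}\le\hat{\mathcal C}+T\sum_{t=1}^T|A_t\triangle R_t|.
\end{equation}

\emph{Counting served requests.} All inequalities in this step hold on every sample path. Put
\[
d_0=\|A_0-x_0\|_\W,\qquad d_t=\|R_t-x_t\|_\W,\qquad\tilde d_t=\|\tilde R_t-x_t\|_\W.
\]
Let $G_t=\Psi_t(A_{t-1};\tilde R_t,\dots,\tilde R_T)$ and $G_{T+1}=0$.

The flow chosen in slot $t$ earns at most $|D_t\cap R_t|\le|A_t\cap R_t|$ in that slot. It sends at most one unit out of $v_t^+$, and none unless $v\in D_t\subseteq A_t$. Its remaining part is thus feasible for the problem that defines $G_{t+1}$. By Proposition~\ref{prop:sens},
\[
G_t\le\Psi_t(A_{t-1};R_t,\tilde R_{t+1},\dots,\tilde R_T)+d_t+\tilde d_t\le|A_t\cap R_t|+G_{t+1}+d_t+\tilde d_t.
\]
The same proposition and~\eqref{eq:fluid} give $G_1\ge TM-Td_0-\sum_{t=1}^T\tilde d_t$. Summing over $t$, we get
\[
\sum_{t=1}^T|A_t\cap R_t|\ge TM-Td_0-\sum_{t=1}^T(d_t+2\tilde d_t).
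\]
Since $V\in\W$, we have $|A_t|=|A_0|\le M+d_0$ and $|R_t|\le M+d_t$. The identity $|A_t\triangle R_t|=|A_t|+|R_t|-2|A_t\cap R_t|$ now yields
\begin{equation}\label{eq:mismatch}
\sum_{t=1}^T|A_t\triangle R_t|\le3Td_0+\sum_{t=1}^T(3d_t+4\tilde d_t).
\end{equation}

\emph{Mean and tail.} Each of the $2T+1$ variables $d_0,d_t,\tilde d_t$ has mean at most $\Delta$. Taking expectations in~\eqref{eq:couple} and~\eqref{eq:mismatch} and applying Proposition~\ref{prop:vc} proves~\eqref{eq:main}.

Each of these variables is also a function of $n$ independent bits, and changes by at most one when a bit changes. By the bounded differences inequality~\cite{blm}, it exceeds $\Delta+a$ with probability at most $e^{-2a^2/n}$. Hoeffding's inequality gives the same bound for the event $\hat{\mathcal C}>\Gamma^*+Ta$. Outside these $2T+2$ events,
\[
\mathcal C^{\ST}\le\Gamma^*+Ta+10T^2(\Delta+a).
\]
This proves~\eqref{eq:tail}.\hfill$\blacksquare$

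\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

A \emph{slot-$t$ alarm site} shows an alarm at the start of slot $t$ with probability $1/2$, independently of everything else. If the alarm is not visited in that slot, the site costs $1$ in each of the slots $t,\dots,T$. There are no other costs in this appendix.

\emph{(a)} Take lists of length $\mu$ satisfying~\eqref{eq:mu}. Place an agent at each $u_i$ independently with probability $1/2$, and no agents elsewhere. Make each $v_i$ a slot-$1$ alarm site. The relaxation can take $f_1(u_i,v_i)=1/2$, visit exactly the alarms, and stay put afterwards. So $\Gamma^*=0$.

With probability $1/4$, site $v_i$ shows an alarm while $u_i$ is empty. No other agent can reach $v_i$ in slot $1$. Hence $\Gamma^{\opt}\ge T\mu/4$.

\emph{(b)} Let $K=\lfloor T/8\rfloor$, and let $k,B,m$ be positive integers with $B\le K$. A \emph{corridor} consists of areas $1,\dots,B$. An agent in area $i$ can move to any site in the areas $1,\dots,i$. Each area has $2m$ slot-$t$ alarm sites for every $t\in[T]$, and initially holds $m$ agents. The instance consists of $k$ disjoint corridors. The neighbourhoods within a corridor are nested, so $\mu=k$. Also $M=kBm$.

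The expected number of alarms per area and slot is $m$. The relaxation can visit exactly the alarms by moving agents within their own areas, so $\Gamma^*=0$.

Fix a corridor and $j\in\{0,\dots,K-1\}$. For each area $i$, let $\tau(j,i)$ be whichever of the slots $2(j+i)-1$ and $2(j+i)$ has more alarms in that area, with ties broken arbitrarily. Let $E_j$ be the set of alarms in the area-slot pairs $(i,\tau(j,i))$, $i\in[B]$. The maximum of two independent $\mathrm{Bin}(2m,1/2)$ variables has mean $m+\omega(2m)$. Thus
\[
\E|E_j|=Bm+B\omega(2m).
\]

The slot $\tau(j,i)$ increases strictly with $i$, whereas the area index of an agent never increases. Each of the $Bm$ agents in the corridor therefore visits at most one alarm of $E_j$. The sets $E_j$ are pairwise disjoint. Their alarms occur before slot $4K\le T/2$, so every miss costs at least $T/2$. By~\eqref{eq:omega} and $K\ge T/16$,
\[
\Gamma^{\opt}\ge kK\cdot\frac T2\cdot B\omega(2m)\ge\frac{T^2}{128}\sqrt{(kB)(kBm)}.
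\]

Choose $k=\min\{\bar\mu,\bar M\}$, $B=\min\{K,\lfloor\bar M/k\rfloor\}$ and $m=\lfloor\bar M/(kB)\rfloor$. Then $\bar M/2\le kBm\le\bar M$ and $kB\ge\min\{\bar\mu T,\bar M\}/16$, which proves the first claim. Choosing $B=1$ instead gives $k$ disjoint complete areas and proves the second.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:plane}}\label{app:plane}

For the upper bound it suffices, by Theorem~\ref{thm:main}, to show that $\Delta\le CTL^2/r$. We use the usual chaining argument with Bronshtein's theorem~\cite{bronshtein}. That theorem says that the convex functions on a fixed interval, with a fixed uniform bound and a fixed Lipschitz constant, have a uniform $\epsilon$-net of size at most $\exp(C\epsilon^{-1/2})$ for $0<\epsilon\le1$.

Put $s=\lceil r/10\rceil\le r$. Cover $[L]^2$ by at most $4L^2/s^2$ disjoint cells of $s\times s$ lattice points. A cell lies in a closed square $Q$ of side $r/10$. We take the centre of $Q$ as the origin.

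\emph{Unions of discs in a cell.} If a disc of radius $r$ neither contains nor misses $Q$, its boundary meets $Q$. Its centre $u$ then satisfies $13r/14\le\|u\|_2\le15r/14$. Sort such discs into four classes according to the coordinate half-axis closest to $u$.

Consider the class with $u_2\le-|u_1|$; the other three are rotations of it. For $w\in Q$ we have $w_2>u_2$ and $|w_1-u_1|\le0.81r$. Within $Q$, the disc is therefore the region below the graph of
\[
\varphi_u(w_1)=u_2+\sqrt{r^2-(w_1-u_1)^2},\qquad|w_1|\le r/20.
\]
Differentiation gives $|\varphi_u'|\le2$ and $\varphi_u''\ge-5/r$. Also $|\varphi_u|\le r$, because the graph meets $Q$. A non-empty union of discs of this class is the region below $\varphi=\max_u\varphi_u$. The function $\xi\mapsto\varphi(r\xi)/r+5\xi^2/2$ on $[-1/20,1/20]$ is convex, $3$-Lipschitz and bounded by $2$, so Bronshtein's theorem applies.

Let $1/s\le\epsilon\le1$. If two graphs are within $\epsilon r$ of each other, the regions below them differ in at most $s(\epsilon r+1)\le11\epsilon s^2$ points of the cell. Combine the four classes, allowing a class to be empty, and add the full cell. We obtain a family of at most $\exp(C\epsilon^{-1/2})$ sets that approximates the trace of every member of $\mathscr F^+=\mathscr F^-$ to within $44\epsilon s^2$ points.

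Every $W\in\W$ has the form $\bigcup_{k=0}^T(\{q\ge k\}\cap\{p\le k\})$, which involves $2T+2$ members of $\mathscr F^\pm$. So some family of at most $\exp(CT\epsilon^{-1/2})$ sets approximates every trace of $\W$ on the cell to within $CT\epsilon s^2$ points.

\emph{Chaining.} Fix $Y\subseteq V$, and intersect all sets with $Y$ and the cell. Let $W_j$ be the approximation of $W$ for $\epsilon=2^{-j}$, where $0\le j\le\lfloor\log_2s\rfloor$, and let $W_{-1}=\emptyset$. The vector $W_j-W_{j-1}$ has at most $CT2^{-j}s^2$ non-zero entries and takes at most $\exp(CT2^{j/2})$ values.

The expected largest absolute value of $N$ sums, each of at most $m$ independent uniform signs, is at most $\sqrt{2m\ln(2N)}$~\cite{blm}. Level $j$ therefore contributes at most $CTs\,2^{-j/4}$ to~\eqref{eq:symm}. The last approximation differs from $W$ in at most $CTs$ points. Each cell thus contributes at most $CTs$, and
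\[
\Delta\le CTL^2/s\le CTL^2/r.
\]

\emph{Lower bound.} In $[L]^2$, place $s\times s$ cells with period $s+\lceil r\rceil\le3r$ in both directions. At least $\max\{1,(L-r)/(3r)\}\ge L/(4r)$ cells fit along each axis. In one slot an agent in a cell can reach every site of that cell and no site of another.

Make every site of these cells a slot-$1$ alarm site, as in Appendix~\ref{app:lower}, and occupy it independently with probability $1/2$. All other sites are empty and have no costs. The relaxation can keep $x_t=x_0$ and visit exactly the alarms, so $\Gamma^*=0$. In each cell, the expected excess of alarms over agents is $\omega(s^2)\ge r/40$. Hence $\Gamma^{\opt}\ge TL^2/(640r)$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

An instance of three-dimensional matching consists of three disjoint sets of $N$ elements and a list of triples, each with one element from each set. Petrank~\cite{petrank} proved that there are constants $\beta$ and $\epsilon>0$ for which the following task is NP-hard. Given an instance in which every element lies in at most $\beta$ triples, distinguish the case that there are $N$ disjoint triples from the case that there are at most $(1-\epsilon)N$.

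\emph{Construction.} Create one initially full area for each element. For each triple create a \emph{hub} of six initially empty areas, adjacent to each other and to the areas of its three elements. There are no other adjacencies between distinct areas. With $h=h(I)$ sites per area,
\[
M=3Nh,\qquad I\le(3+6\beta)N=(1+2\beta)M/h.
\]
The costs and transitions are as follows.
\begin{itemize}
\item An element site costs $1$ in each of slots $1$ and $2$ in which it is occupied.
\item A hub site costs $1$ in slot $2$ if it is occupied in both slots $1$ and $2$.
\item A hub site occupied in slot $1$ or $2$ shows an alarm at the start of slot $3$ with probability $1/2$. An alarm that is not visited in slot $3$ costs $1/2$.
\end{itemize}
There are no other costs or alarms. An occupancy bit and an alarm bit suffice as the state.

Put $g(\ell)=\omega(\ell)/\ell$ for $\ell\ge1$. By~\eqref{eq:omega}, $g(1)=1/4$ and $g(\ell-1)-g(\ell)=g(\ell)/(2\ell-1)$ for $\ell\ge2$. So $g$ is decreasing, and
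\begin{equation}\label{eq:kappa}
\kappa:=g(\lfloor5h/2\rfloor)-g(3h)\ge\frac h2\cdot\frac{g(3h)}{6h}\ge\frac1{84\sqrt h}.
\end{equation}

\emph{A perfect matching gives a cheap policy.} Suppose there are $N$ disjoint triples. In slot $1$, send $3h$ agents to each of their hubs. In slot $2$, move these agents to the other $3h$ sites of the hub. In slot $3$, visit as many alarms as possible. This shows that
\begin{equation}\label{eq:yes}
\Gamma^{\opt}\le\tfrac12N\omega(3h)=\tfrac12Mg(3h).
\end{equation}

\emph{A cheap policy gives a large matching.} Condition on the first two moves of any policy. Call an agent \emph{good} if it is on hub sites in both slots and its slot-$2$ site was empty in slot $1$. Distinct hubs are not adjacent, so a good agent stays in one hub. Let $\ell_H$ be the number of good agents in hub $H$; it is at most $3h$. Let $F$ be the number of agents that are not good. The first two slots cost at least $F$.

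At least $2\ell_H$ sites of $H$ have been visited. In slot $3$, a good agent can visit an alarm only in its own hub, and any other agent visits at most one alarm. The conditional expected total cost is therefore at least
\begin{equation}\label{eq:charge}
F+\frac12\Bigl(\sum_H\omega(\ell_H)-F\Bigr)=\frac12\Bigl(F+\sum_{H:\,\ell_H>0}\ell_H\,g(\ell_H)\Bigr).
\end{equation}

Call $H$ \emph{heavy} if $\ell_H>5h/2$, and let $Z$ be the number of heavy hubs. A heavy hub takes more than half of the agents of each of its three elements. The heavy hubs thus correspond to disjoint triples.

Read the last bracket of~\eqref{eq:charge} as a sum over agents. Every agent contributes at least $g(3h)$. Every agent other than the good agents of heavy hubs contributes at least $g(3h)+\kappa$, and there are at least $M-3hZ$ such agents. Hence
\begin{equation}\label{eq:no}
\Gamma^\phi\ge\tfrac12Mg(3h)+\tfrac12\kappa M\,\E[1-Z/N].
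\end{equation}

Suppose that $\Gamma^\phi-\Gamma^{\opt}\le c\sqrt{IM}$ and that there are $N$ disjoint triples. From~\eqref{eq:kappa}, \eqref{eq:yes} and~\eqref{eq:no},
\[
\E[1-Z/N]\le168\,c\sqrt{1+2\beta}=\epsilon/2
\qquad\text{for }c=\frac{\epsilon}{336\sqrt{1+2\beta}}.
\]
By Markov's inequality, running $\phi$ for two slots produces more than $(1-\epsilon)N$ disjoint triples with probability at least $1/2$. In the other case of Petrank's problem this cannot happen. The patrol instance has polynomial size, so a polynomial-time $\phi$ would imply $\mathrm{NP}=\mathrm{RP}$.\hfill$\blacksquare$

\end{document}
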